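# A Dichotomy in Consistent Query Answering for Self-Join-Free Queries under Primary Keys and Arbitrary Unary Foreign Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent query answering (CQA) asks whether a Boolean query is true in all repairs of an inconsistent database. For self-join-free conjunctive queries under primary keys, its data complexity is fully classified. With unary foreign keys added, Hannula and Wijsen identified the first-order cases, provided that the foreign keys are *about* the query, which requires the atoms of the query to satisfy them. They left open what happens without this proviso, and which of the other cases are tractable.

We answer both questions. For every self-join-free Boolean conjunctive query, with one primary key per relation and any set of unary foreign keys, CQA under symmetric-difference repairs is in P or coNP-complete. Each tractable case is first-order rewritable, L-complete, or NL-hard, and the classification can be computed in polynomial time. The foreign keys may be cyclic, may share a target, and may involve relations that the query does not mention.

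**Keywords:** consistent query answering · primary key · foreign key · conjunctive query · dichotomy

## 1 Introduction

A database that violates its integrity constraints can usually be repaired in many ways. Consistent query answering (CQA) [1] accepts an answer only if all repairs agree on it. A repair is here a consistent database whose symmetric difference with the given one is inclusion-minimal.

For primary keys and self-join-free conjunctive queries, Koutris and Wijsen [11, 12] proved that CQA is always in FO, L-complete, or coNP-complete. Real schemas also declare foreign keys, which can be repaired by insertions as well as deletions. Hannula and Wijsen [8] began the classification of this setting. They characterized first-order rewritability for unary foreign keys that are *about* the query: the query, read as a database, satisfies the foreign keys and mentions all their relations.

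This assumption excludes very ordinary schemas. In Fig. 1, both the origin and the destination of a flight reference AIRPORT.

| FLIGHT | no (key) | carrier | from | to |
|---|---|---|---|---|
| | f1 | KLM | AMS | HEL |
| | f1 | SAS | AMS | OSL |
| | f2 | KLM | OSL | AMS |

| AIRPORT | code (key) | city |
|---|---|---|
| | AMS | Amsterdam |
| | HEL | Helsinki |

*Figure 1: A database with a duplicate key f1 and a missing airport OSL.*

Suppose we ask whether KLM operates a flight:
$$q_0=\{\mathrm{FLIGHT}(\underline{x},\text{‘KLM’},y,z)\}.$$
Every repair keeps one of the two rows for f1. A repair that keeps the SAS row must insert the airport OSL, and then has no reason to delete f2. So the consistent answer is "yes."

No self-join-free extension of $q_0$ satisfies both foreign keys, because this would take two AIRPORT atoms. Similarly, a foreign key from employees to their managers is about a self-join-free query only if the employee in the query is their own manager.

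We therefore study the following problem for an arbitrary set $\mathcal{FK}$ of unary foreign keys.

> **Problem** $\mathsf{CERTAINTY}(q,\mathcal{FK})$.
> **Input:** A database instance $\mathbf{db}$.
> **Question:** Do all repairs of $\mathbf{db}$, with respect to $\mathcal{FK}$ and the primary keys, satisfy $q$?

**Theorem 1.** *Let $q$ be a self-join-free Boolean conjunctive query and $\mathcal{FK}$ any set of unary foreign keys. Then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is in FO, or L-complete, or NL-hard and in P, or coNP-complete. A case that applies can be found in polynomial time from $q$, $\mathcal{FK}$ and the schema. In the first case, a first-order rewriting can be constructed.*

The theorem removes the "about" assumption from the main result of [8] and locates the boundary of tractability, which [8] left open. That boundary differs sharply from the one for primary keys. For instance, the one-atom query $q_0$ is coNP-complete, but becomes tractable if either foreign key is dropped. As in [8], primary keys may be composite, while foreign keys consist of one attribute.

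Sections 2 and 3 cover related work and preliminaries. Section 4 introduces *contacts*, which describe how an insertion made for one fact can prevent the deletion of another. Section 5 states the classification. Sections 6–8 give the lower bounds, Sections 9 and 10 the upper bounds, and Section 11 concludes. The proofs are in the appendix.

## 2 Related Work

CQA originates with Arenas, Bertossi, and Chomicki [1]. Fuxman and Miller [6] started the query-by-query classification for primary keys, which was completed for self-join-free queries in [11, 12]. Figueira et al. [5] gave a simple fixpoint algorithm for the tractable cases, and Hannula [7] recently studied combined complexity.

For keys together with inclusion dependencies, the worst-case complexity of whole constraint classes has been studied under several repair semantics [2, 3, 4, 13]. Those results do not classify individual queries.

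The closest work is [8], and we use three of its ideas:

- Our normal form rests on a local version of its notion of *obedience*.
- Our interfering contacts extend its *block-interference*, and their NL-hardness proof follows its reachability construction.
- Our first-order reduction extends its removal of blocks that contain only dangling facts.

We also use an exchange argument for unattacked variables from [11], related to the frugal repairs of [10]. To keep repairs finite, we reuse invented values cyclically, as in Rosati's work on finite controllability [14].

## 3 Preliminaries

Each relation name $R$ of a fixed schema has an arity $n$ and a primary key $\{1,\dots,k\}$, where $1\le k\le n$. We call $R$, and its atoms, *simple* if $k=1$. A *position* is a pair $(R,i)$ with $1\le i\le n$; it is *nonkey* if $i>k$. A *term* is a variable or a constant, a *fact* is an atom without variables, and an *instance* is a finite set of facts.

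### 3.1 CQA for Primary Keys

A *query* is a finite set of atoms with pairwise distinct relation names. An instance satisfies $q$ if it includes $\theta(q)$ for some valuation $\theta$. We write $\mathsf{vars}(F)$ for the variables of an atom $F$, and $\mathsf{key}(F)$ for those in its primary key.

Facts are *key-equal* if they have the same relation name and primary-key value. A *block* of an instance is a maximal set of key-equal facts. A set of facts is *key-consistent* if it contains no two distinct key-equal facts. A *key-repair* selects one fact from each block. The problem $\mathsf{CERTAINTY}(q)$ asks whether all key-repairs satisfy $q$.

Let $\mathcal K(q)$ consist of the functional dependencies $\mathsf{key}(F)\to\mathsf{vars}(F)$ for $F\in q$. Let $F^+$ be the closure of $\mathsf{key}(F)$ under $\mathcal K(q\setminus\{F\})$. The atom $F$ *attacks* a variable $x$ if some sequence of variables outside $F^+$ starts in $\mathsf{vars}(F)$ and ends in $x$, with any two adjacent variables occurring in a common atom.

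The *attack graph* has an edge from $F$ to $G\ne F$ if $F$ attacks a variable of $G$. The edge is *strong* if $\mathcal K(q)\not\models\mathsf{key}(F)\to\mathsf{key}(G)$. A cycle is strong if it has a strong edge.

**Theorem 2 ([11, 12]).** *If the attack graph of $q$ is acyclic, then $\mathsf{CERTAINTY}(q)$ has an effectively constructible first-order rewriting. If the graph is cyclic without a strong cycle, the problem is L-complete. If it has a strong cycle, the problem is coNP-complete. In both cyclic cases, the problem is L-hard under first-order reductions.*

### 3.2 Foreign Keys

A *foreign key* $R[i]\to S$, where $S$ is simple, requires the $i$th value of every $R$-fact to be the key of an $S$-fact. We assume that $\mathcal{FK}$ contains $R[i]\to T$ whenever it contains $R[i]\to S$ and $S[1]\to T$. Adding these implied constraints is harmless. For a position $\pi=(R,i)$, let
$$\tau(\pi)=\{S\mid R[i]\to S\in\mathcal{FK}\}.$$

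A *reference* is an expression $S\langle t\rangle$, with $S$ simple and $t$ a term. It is read as "some $S$-fact has key $t$." For a set $\Sigma$ of relation names, let $\Sigma\langle t\rangle=\{S\langle t\rangle\mid S\in\Sigma\}$. For an atom $F=R(t_1,\dots,t_n)$:

- $\mathsf{ref}(F)$ is the union of the sets $\tau(R,i)\langle t_i\rangle$ over all positions of $R$;
- $\mathsf{out}(F)$ is the same union over the nonkey positions;
- $\mathsf{id}(F)$ is $\{R\langle t_1\rangle\}$ if $R$ is simple, and empty otherwise.

These notations extend to sets of atoms by union. An instance $\mathbf r$ satisfies $\mathcal{FK}$ exactly when $\mathsf{ref}(\mathbf r)\subseteq\mathsf{id}(\mathbf r)$.

A set of references is *closed* if, along with $S\langle t\rangle$, it contains all of $\tau(S,1)\langle t\rangle$. The sets $\mathsf{ref}(F)$, $\mathsf{out}(F)$ and $\mathsf{ref}(F)\cup\mathsf{id}(F)$ are closed.

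### 3.3 CQA for Primary and Foreign Keys

An instance is *consistent* if it is key-consistent and satisfies $\mathcal{FK}$. Writing $\oplus$ for symmetric difference, a *repair* of $\mathbf{db}$ is a consistent instance $\mathbf r$ such that no consistent $\mathbf s$ has $\mathbf{db}\oplus\mathbf s\subsetneq\mathbf{db}\oplus\mathbf r$.

We study data complexity, so $q$ and $\mathcal{FK}$ are fixed. All our hardness reductions are first-order. We use the standard facts that SAT is NP-complete and acyclic reachability is NL-complete under such reductions, that NL is closed under complement, and that no L-hard problem is in FO [9].

## 4 Contacts and Interference

To falsify $q_0$ in Fig. 1, a repair must displace the first row by the SAS row. This choice has a price: it creates OSL, which protects f2 from deletion. This section makes the trade-off precise.

### 4.1 A Normal Form

We first remove the atoms that only assert the existence of a key. Consider pairs $(p,\mathcal R)$, where $p$ is a query and $\mathcal R$ is a finite closed set of references that includes $\mathsf{ref}(p)\cup\mathsf{id}(p)$. An instance $\mathbf r$ *satisfies* the pair if $\theta(p)\subseteq\mathbf r$ and $\theta(\mathcal R)\subseteq\mathsf{id}(\mathbf r)$ for some valuation $\theta$.

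Put $\lambda(t)=\{S\mid S\langle t\rangle\in\mathcal R\}$. A variable is *isolated* if it occurs in $\mathcal R$ but not in $p$.

**Definition 3 (Obedience and normal form).** A nonkey position $\pi$ of an atom of $p$ is *obedient* if it holds a variable $u$ that occurs only once in $p$ and has $\lambda(u)=\tau(\pi)$. An atom is obedient if all its nonkey positions are, and *disobedient* otherwise.

A *normal form* is obtained from $(q,\mathsf{ref}(q)\cup\mathsf{id}(q))$ by applying these rules as long as possible:

1. Delete a simple obedient atom from $p$, and delete the references on its nonkey variables from $\mathcal R$.
2. If $z$ is isolated and $\lambda(z)\subseteq\lambda(t)$ for a term $t\neq z$, delete the references on $z$.

Both rules preserve satisfaction on consistent instances. In the first, the remaining reference $\mathsf{id}(F)$ supplies a fact that matches the deleted atom $F$, and $\mathcal{FK}$ supplies the deleted references. In the second, $z$ can take the value of $t$.

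From now on, $(p,\mathcal R)$ is any fixed normal form, and attacks refer to $p$. We write $\mathcal R_p$ for $\mathcal R$ without its references on isolated variables.

### 4.2 Refutations

An *activation* is a pair $(\pi,a)$ of a nonkey position and a constant. For a set $\sigma$ of facts, $\mathsf{act}(\sigma)$ consists of the activations $(\pi,a)$ such that a fact of $\sigma$ has $a$ at $\pi$. Where a set of activations is expected, $\sigma$ stands for $\mathsf{act}(\sigma)$.

**Definition 4 (Liveness and refutations).** Given $\mathbf{db}$ and a set $Z$ of activations, $\mathsf{live}(Z)$ is the greatest set $\Lambda$ of references on constants such that, for each $S\langle a\rangle\in\Lambda$:

- some $(\pi,a)\in Z$ has $S\in\tau(\pi)$; or
- some $S$-fact $A\in\mathbf{db}$ has key $a$ and $\mathsf{out}(A)\subseteq\Lambda$.

An *embedding* is a valuation $\theta$ over $\mathsf{vars}(p)$ with $\theta(p)\subseteq\mathbf{db}$. It is *$Z$-live* if $\theta(\mathcal R_p)\subseteq\mathsf{live}(Z)$. It *conflicts* with $\sigma$ if a fact of $\theta(p)$ is key-equal to a different fact in $\sigma$.

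A *refutation* is a key-consistent $\sigma\subseteq\mathbf{db}$ that conflicts with every $\sigma$-live embedding. We say that $\mathbf{db}$ *lacks* an isolated variable $z$ if no constant $a$ has $\lambda(z)\langle a\rangle\subseteq\mathsf{live}(\emptyset)$.

**Theorem 5.** *An instance is a "no"-instance of $\mathsf{CERTAINTY}(q,\mathcal{FK})$ if and only if it lacks an isolated variable or has a refutation. In particular, the problem is in coNP.*

### 4.3 Contacts

The following forest records the facts on which the liveness of an embedding depends. It is essentially the chase of the query.

**Definition 6 (Demand forest).** The *demand forest* alternates between *nodes* and *demands*.

- Its roots are the terms occurring in $p$ or $\mathcal R$. The demands of a root $t$ are the references $S\langle t\rangle\in\mathcal R\setminus\mathsf{id}(p)$.
- A demand $S\langle v\rangle$ has one child node $v'$ for each nonkey position $\rho$ of $S$. We say that $v'$ is *created for* $\rho$ and put $\lambda(v')=\tau(\rho)$. Its demands are $\lambda(v')\langle v'\rangle$.

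For a node $v$ and a nonkey position $\pi$, the *cover* $\mathsf{cov}(v,\pi)$ consists of the demands $S\langle v\rangle$ with $S\in\tau(\pi)$ and all demands below them.

Let $C=\{x\mid\mathcal K(p)\models\emptyset\to x\}$, and let $p_C$ consist of the atoms whose variables all lie in $C$. The variables in $C$ will behave like constants.

Two variables outside $C$ are *connected* in a subquery if they are equal or linked by a sequence of variables outside $C$, adjacent ones occurring in a common atom of that subquery. Each connectivity class $V$ of $p$ determines a *component* $P$, namely the set of atoms with a variable in $V$. Every atom of $P$ has a key variable in $V$.

**Definition 7 (Sources).** A *source* of $P$ is a nonkey position $\pi$ of a disobedient atom $N_\pi\in P$ such that $\tau(\pi)\ne\emptyset$. It is *pendant* if:

- all other nonkey positions of $N_\pi$ are obedient; and
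- $\pi$ holds a variable $u_\pi\in V$ that is not connected to a key variable of $N_\pi$ in $P\setminus\{N_\pi\}$.

For pendant $\pi$, let $V_\pi$ be the set of variables connected to $u_\pi$ in $P\setminus\{N_\pi\}$. Let $P_\pi$ consist of the atoms other than $N_\pi$ that have a variable in $V_\pi$.

A pendant source is *bare* if $P_\pi=\emptyset$. We then put $K_\pi=\lambda(u_\pi)\setminus\tau(\pi)$. This set is nonempty, because $\pi$ is not obedient.

**Definition 8 (Contacts).** A *contact* of $P$ is a pair $(v,\pi)$ with nonempty cover, where $\pi$ is a source of $P$ and $v$ is a node in the tree of a variable of $V$. It is *idle* if:

- $\pi$ is pendant and $v=u_\pi$; or
- $\pi$ is bare and $K_\pi\subseteq\lambda(v)$.

Otherwise it is *interfering*.

Informally, keeping a fact can help another embedding survive through a contact. If the contact is idle, a fact that gives such help is useless for falsifying the query, because it can replace the fact that it displaces.

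**Example 9.** For $q_0$, we have $p=q_0$, and the only demands are $\mathrm{AIRPORT}\langle y\rangle$ and $\mathrm{AIRPORT}\langle z\rangle$. Positions 3 and 4 are sources. Neither is pendant, because position 2 holds a constant. Each source has an interfering contact at $y$ and another at $z$.

## 5 Main Theorem

**Definition 10.** The normal form is *hard* if:

**(H1)** the attack graph of $p$ has a strong cycle;

or some component $P$ satisfies one of the following:

**(H2)** Two interfering contacts have $\subseteq$-incomparable covers.

**(H3)** There are an interfering contact $(v,\pi)$ in the tree of a variable $w$ and an atom $F\in P$ attacking $w$ such that
$$\mathsf{cov}(v,\pi)\not\subseteq\bigcup\{\mathsf{cov}(w,\rho)\mid\rho\text{ is a nonkey position of }F\text{ holding }w\}.$$

**(H4)** Two bare sources $\pi,\pi'$ have $K_\pi\cap\tau(\pi')\neq\emptyset$ and $K_{\pi'}\cap\tau(\pi)\neq\emptyset$.

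**(H5)** A bare source $\pi$ has a contact $(v,\pi)$ with $v$ below a demand in $K_\pi\langle u_\pi\rangle$.

The next theorem implies Theorem 1.

**Theorem 11.** *Let $q$ be a self-join-free Boolean conjunctive query, $\mathcal{FK}$ a set of unary foreign keys, and $(p,\mathcal R)$ a normal form. If the normal form is hard, then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is coNP-complete. Otherwise the problem is in P, and:*

1. *it is NL-hard if there is an interfering contact or the demand forest is infinite;*
2. *it is L-complete if neither holds and the attack graph of $p$ is cyclic;*
3. *it has an effectively constructible first-order rewriting in the remaining case.*

*All these conditions can be tested in polynomial time.*

We prove the last sentence here. The subtree of a non-root node, and the status of its contacts, depend only on the position for which it was created. Fix a component, and call a demand *hot* if an interfering contact occurs below it. Hotness, (H5), and infiniteness are reachability questions in the graph that has edges from each position $\rho$ to the nonkey positions of the relations in $\tau(\rho)$.

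Condition (H2) holds exactly when two trees contain interfering contacts, or some node has one of the following:

- two hot demands;
- a hot demand and an interfering contact that does not cover it;
- two interfering contacts with incomparable covers.

For (H3), it suffices to inspect the demands of $w$ that are hot or covered by an interfering contact. The other conditions are checked directly.

**Example 12.** Under the two foreign keys of Fig. 1, we obtain the following, where $c,d,e$ are constants.

| Query | Reason | Complexity |
|---|---|---|
| $\mathrm{FLIGHT}(\underline x,v,y,z)$ | $p$ is empty, finite forest | FO |
| $\mathrm{FLIGHT}(\underline x,c,y,z)$ | (H2) | coNP-complete |
| $\mathrm{FLIGHT}(\underline x,c,d,z)$ | interfering contacts with equal covers | NL-hard, in P |
| $\mathrm{FLIGHT}(\underline x,c,d,e)$ | no contact, finite forest | FO |

The query $\{\mathrm{EMP}(\underline x,c,y)\}$ with $\mathrm{EMP}[3]\to\mathrm{EMP}$ is NL-hard and in P. Its demands form an infinite path, so the covers form a chain.

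The query $\{M(\underline z,x),N(\underline x,c,y)\}$ with $N[3]\to O$ satisfies (H3), because $M$ attacks $y$.

Finally, consider $\{N(\underline x,u),N'(\underline x,u'),O'(\underline u),O(\underline{u'})\}$ with $N[2]\to O$ and $N'[2]\to O'$. Its attack graph is acyclic, its forest is finite, and all its contacts are idle. It is nevertheless coNP-complete, by (H4).

The rest of Theorem 11 follows from Theorem 5 and Lemmas 13–17.

## 6 L-Hardness

**Lemma 13.** *$\mathsf{CERTAINTY}(p)$ reduces to $\mathsf{CERTAINTY}(q,\mathcal{FK})$. Hence the latter is L-hard if the attack graph of $p$ is cyclic, and coNP-hard under (H1).*

The reduction adds a fact for every missing key. These facts may use relation names of $p$ and create unwanted embeddings. We neutralize them by giving their blocks an extra fact with fresh values, which a refutation can choose at no cost. All our lower bounds use this device.

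## 7 NL-Hardness

**Lemma 14.** *If there is an interfering contact or the demand forest is infinite, then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is NL-hard.*

Both reductions are from reachability. An interfering contact allows the destruction of one embedding to make another live, which simulates following an edge. In an infinite forest, liveness itself can depend on reaching a cycle.

## 8 coNP-Hardness

**Lemma 15.** *If the normal form is hard, then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is coNP-hard.*

A block can force a refutation to make at least one of several activations, which expresses a clause. Each of (H2)–(H5) provides two activations that are harmless separately but cannot be made together. These express a propositional variable and its negation.

## 9 Polynomial-Time Solvability

**Lemma 16.** *If the normal form is not hard, then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is in P.*

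The algorithm treats one component at a time. It starts by permitting all activations, and repeatedly discards one that no minimal refutation uses. The permitted activations define a problem with primary keys only, to which Theorem 2 applies.

The main difficulty is to find an activation to discard. Since (H2) fails, all interfering contacts lie in the tree of one variable $w$. We compute a minimal set $B$ such that every key-repair has a suitable embedding with $w\in B$. This seems to say only that a refutation must avoid making *all* of $B$ live. Since (H3) fails, we can show that a minimal refutation makes *none* of $B$ live. No branching is therefore needed.

## 10 First-Order Rewritability

**Lemma 17.** *Suppose that the normal form is not hard, all contacts are idle, and the demand forest is finite. Then $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is in L. If the attack graph of $p$ is also acyclic, a first-order rewriting can be constructed.*

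In a finite forest, the liveness of a demand is first-order definable. Idle contacts are eliminated by deleting a first-order definable set of facts. What remains is CQA for primary keys, with unary conditions on the variables.

## 11 Discussion

Theorem 11 determines first-order rewritability and, assuming P ≠ NP, tractability for all self-join-free Boolean conjunctive queries under primary keys and unary foreign keys. Two questions remain.

- We do not subdivide the tractable NL-hard problems. They include both NL-complete and P-complete problems [8].
- Our proofs need unary foreign keys. With composite foreign keys, a demand may depend on several variables, and liveness is no longer a conjunction of unary conditions. Adding non-unary conditions to a query can change its attack graph.

## A Helping Notions and Lemmas

### A.1 Liveness

The greatest-fixpoint definition gives two facts.

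**(A1)** The operator $\mathsf{live}$ is monotone. If $\mathsf{out}(\sigma)\subseteq\mathsf{live}(Z)$, then $\mathsf{live}(Z\cup\mathsf{act}(\sigma))=\mathsf{live}(Z)$.

**(A2)** If $X\subseteq\mathbf{db}$ and $\mathsf{out}(X)\subseteq\mathsf{live}(Z)\cup\mathsf{id}(X)$, then $\mathsf{id}(X)\subseteq\mathsf{live}(Z)$.

A constant $a$ is *$Z$-live at* a root $t$ if $S\langle a\rangle\in\mathsf{live}(Z)$ for every demand $S\langle t\rangle$. By (A2), an embedding $\theta$ is $Z$-live exactly when $\theta(t)$ is $Z$-live at $t$ for every non-isolated root $t$.

A *$Z$-witness* for $a$ at $t$ is a partial map $h$ from the nodes of $t$'s tree to constants, built downward from $h(t)=a$. For every demand $S\langle v\rangle$ with $h(v)$ defined, one of two options is chosen:

- the demand *stops* at an activation $(\pi,h(v))\in Z$ with $S\in\tau(\pi)$; or
- $h$ is defined on its children $v_2,\dots,v_n$, and $S(h(v),h(v_2),\dots,h(v_n))\in\mathbf{db}$.

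Unfolding Definition 4 shows that $a$ is $Z$-live at $t$ exactly when it has a witness, possibly infinite. All references $S\langle h(v)\rangle$ considered by a witness are in $\mathsf{live}(Z)$. Truncating a witness gives:

**(A3)** If every stopping demand of $h$ lies in some $\mathsf{cov}(v,\pi)$ with $(\pi,h(v))\in Z'$, then $a$ is $Z'$-live at $t$.

### A.2 Proof of Theorem 5

For key-consistent $\sigma\subseteq\mathbf{db}$, let $\Lambda$ be the largest closed subset of $\mathsf{live}(\sigma)$, and put $X=\{A\in\mathbf{db}\mid\mathsf{ref}(A)\subseteq\Lambda\}$. Then
$$\Lambda=\mathsf{out}(\sigma)\cup\mathsf{id}(X).\tag{1}$$
Indeed, a member of $\Lambda\setminus\mathsf{out}(\sigma)$ is justified by a fact $A$ whose closed set $\mathsf{out}(A)$ is live. The references from the key of $A$ are in $\Lambda$ by closure, so $A\in X$. Conversely, $\mathsf{out}(\sigma)$ is closed and live, and so is $\mathsf{ref}(A)\cup\mathsf{id}(A)$ for each $A\in X$.

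**Only if.** Let $\mathbf r$ be a repair falsifying $q$, and take $\sigma=\mathbf r\cap\mathbf{db}$. For each block of $X$ that is not key-equal to a fact of $\sigma$, insert one of its facts into $\mathbf r$. Remove the key-equal fact of $\mathbf r$, if there is one; that fact is not in $\mathbf{db}$.

By (1), the result is consistent. It would be strictly closer to $\mathbf{db}$ if anything had been inserted. Hence every fact of $X$ is key-equal to a fact of $\sigma$, and $\Lambda\subseteq\mathsf{id}(\mathbf r)$.

Suppose that no isolated variable is lacking, and that a $\sigma$-live embedding $\theta$ does not conflict with $\sigma$. Extend $\theta$ to the isolated variables so that $\theta(\mathcal R)\subseteq\mathsf{live}(\sigma)$. As $\theta(\mathcal R)$ is closed, it lies in $\Lambda$. Thus $\theta(p)\subseteq X$, and so $\theta(p)\subseteq\sigma$. Then $\mathbf r$ satisfies $(p,\mathcal R)$, a contradiction.

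**If.** Take $\sigma=\emptyset$ if an isolated variable is lacking, and otherwise let $\sigma$ be a refutation. Let $\sigma'$ be a key-repair of $X$ that includes $\sigma\cap X$. If $\sigma=\emptyset$, put $\mathbf r_0=\sigma'$.

Otherwise, let $m=|p|+2$. Take fresh constants $n_{\pi,d}$, called *nulls*, for all nonkey positions $\pi$ and $d\in\mathbb Z_m$. For simple $S$ of arity $k$, put
$$S[a,d]=S(\underline a,n_{(S,2),d},\dots,n_{(S,k),d}),$$
and call $d$ its *level*. Obtain $\mathbf r_0$ from $\sigma'$ by adding:

- $S[a,0]$ for each $S\langle a\rangle\in\Lambda\setminus\mathsf{id}(\sigma')$;
- $S[n_{\pi,d},d+1]$ for each null $n_{\pi,d}$ and each $S\in\tau(\pi)$.

In both cases, $\mathbf r_0$ is consistent, and the null-free part of $\mathsf{id}(\mathbf r_0)$ is $\Lambda$.

Choose a repair $\mathbf r$ with $\mathbf{db}\oplus\mathbf r\subseteq\mathbf{db}\oplus\mathbf r_0$. Then $\sigma'\subseteq\mathbf r\subseteq\mathbf r_0\cup\mathbf{db}$, and therefore
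$$\mathsf{ref}(\mathbf r\cap\mathbf{db})\subseteq\Lambda\cup\mathsf{id}(\mathbf r\cap\mathbf{db}).$$
By (A2), the closed set on the left is live, so $\mathbf r\cap\mathbf{db}\subseteq X$. Consequently, $\mathbf r\cap\mathbf{db}=\sigma'$ and $\mathbf r\subseteq\mathbf r_0$.

Suppose that $\theta$ satisfies $(p,\mathcal R)$ in $\mathbf r$. If an isolated variable is lacking, then $\theta(\mathcal R)\subseteq\Lambda\subseteq\mathsf{live}(\emptyset)$ is already a contradiction. So assume that $\sigma$ is a refutation.

We claim that $\theta(p)\subseteq\sigma'$. Otherwise, since $m>|p|$, some atom $F$ is mapped to an added fact of a level $d$ such that no atom is mapped to level $d+1$. A null $n_{\pi,d}$ occurs only at position $\pi$, and as the key of facts of level $d+1$ with relation names in $\tau(\pi)$. As $p$ is self-join-free, every nonkey position $\pi$ of $F$ therefore holds a variable $u$ that occurs once in $p$ and has $\lambda(u)\subseteq\tau(\pi)$. Thus $F$ is simple and obedient, contrary to the normal form.

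It follows that $\theta$ restricts to a $\sigma$-live embedding, so it conflicts with some $A\in\sigma$. The fact $A$ is key-equal to a fact of $X$, and $\mathsf{out}(A)\subseteq\Lambda$. Hence $A\in\sigma\cap X\subseteq\sigma'$, contradicting the key-consistency of $\sigma'$.

Finally, $\mathsf{live}(\sigma)$ is computable in polynomial time, which gives membership in coNP. ∎

### A.3 An Exchange Lemma

A *filter* restricts each variable to a set of constants. Filters can be represented by fresh unary atoms. Such atoms attack nothing and do not alter other attacks, so Theorem 2 applies to filtered queries. The proof of the next lemma follows the exchange argument of [11].

**Lemma 18.** *Fix an instance, a query $Q$ with a filter, and a variable $w$. For a key-repair $\mathbf r$, let $Y(\mathbf r)$ be the set of values $\theta(w)$ of the filtered valuations with $\theta(Q)\subseteq\mathbf r$. If key-repairs $\mathbf r$ and $\mathbf s$ agree on the relations of all atoms attacking $w$ in $Q$, then some key-repair $\mathbf t$ has $Y(\mathbf t)\subseteq Y(\mathbf r)\cap Y(\mathbf s)$.*

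*Proof.* Among the key-repairs $\mathbf t\subseteq\mathbf r\cup\mathbf s$ with $Y(\mathbf t)\subseteq Y(\mathbf r)$, maximize $|\mathbf t\cap\mathbf s|$. It suffices to show that every filtered $\theta$ with $\theta(Q)\subseteq\mathbf t$ has $\theta(Q)\subseteq\mathbf s$.

Suppose that $\theta(F)\notin\mathbf s$. Then $F$ does not attack $w$. Obtain $\mathbf t'$ by replacing $\theta(F)$ with its key-equal fact $A\in\mathbf s$.

Consider a filtered $\mu$ with $\mu(Q)\subseteq\mathbf t'$ and $\mu(F)=A$. The valuations $\theta$ and $\mu$ agree on $\mathsf{key}(F)$, and both map $Q\setminus\{F\}$ into $\mathbf t$. Hence they agree on $F^+$.

Let $\nu$ equal $\theta$ on the variables attacked by $F$, and $\mu$ elsewhere. On $F$, and on every atom with an attacked variable, $\nu$ agrees with $\theta$. On the other atoms it agrees with $\mu$. So $\nu$ passes the filter, $\nu(Q)\subseteq\mathbf t$, and $\nu(w)=\mu(w)$. This shows $Y(\mathbf t')\subseteq Y(\mathbf t)$, contradicting maximality. ∎

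## B Proofs for Section 6

Our reductions produce pairs $(D,G)$ of instances, where $G$ consists of simple facts and $\mathsf{id}(G)\cap\mathsf{id}(D)=\emptyset$.

For every block of $G$ whose relation name occurs in $p$, create an *escape*: a key-equal fact with distinct fresh constants at its nonkey positions. Such positions exist, because the simple atoms of $p$ are disobedient. Let $\mathbf{db}(D,G)$ consist of $D$, $G$ and the escapes.

**Lemma 19.** *For $\sigma\subseteq D$, the set $\mathsf{live}(\sigma)$ is the same in $D\cup G$ and in $\mathbf{db}(D,G)$. Moreover, $\mathbf{db}(D,G)$ has a refutation if and only if some key-consistent $\sigma\subseteq D$ conflicts with every $\sigma$-live embedding into $D$.*

*Proof.* Let $\Lambda$ be $\mathsf{live}(\sigma)$ computed in $D\cup G$, and let $E$ be a set of escapes with $\mathsf{id}(E)\subseteq\Lambda$. In $\mathbf{db}(D,G)$ we have
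$$\mathsf{live}(\sigma\cup E)=\Lambda\cup\mathsf{out}(E).$$
Indeed, a reference on a fresh constant can be live only through an activation. An escape $A\notin E$ therefore justifies a reference only if $\mathsf{out}(A)=\emptyset$, in which case the facts of $G$ in its block do so too. An escape in $E$ justifies a reference that is already in $\Lambda$. Taking $E=\emptyset$ proves the first assertion.

Given $\sigma$ as in the statement, let $E$ contain all escapes $A$ with $\mathsf{id}(A)\subseteq\Lambda$. Consider a $(\sigma\cup E)$-live embedding.

- It uses no escape, because an atom mapped to an escape would be simple and obedient.
- If it uses a fact of $G$, then the escape of that block is in $E$, which gives a conflict.
- Otherwise it is a $\sigma$-live embedding into $D$, and conflicts with $\sigma$.

So $\sigma\cup E$ is a refutation. Conversely, the intersection of any refutation with $D$ has the stated property. ∎

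In Appendices B–D, a "refutation" means a set $\sigma\subseteq D$ as in Lemma 19, and all embeddings are into $D$.

*Proof of Lemma 13.* Let $D$ be an input to $\mathsf{CERTAINTY}(p)$, and let $\top$ be a new constant. Let $a$ range over $\top$ and the constants of $D$ and $q$. For every simple $S$ with $S\langle a\rangle\notin\mathsf{id}(D)$, put $S(\underline a,\top,\dots,\top)$ into $G$.

All references on these constants are $\emptyset$-live. So no isolated variable is lacking, and all embeddings are live. A refutation therefore exists exactly when some key-repair of $D$ falsifies $p$. Apply Theorems 5 and 2. ∎

## C Proofs for Section 7

### C.1 Copies and Choice Facts

Fix a component $P$ with variable set $V$. Let $\gamma$ map the variables of $p$ outside $V$ to distinct new constants. A *copy* $\theta$ extends $\gamma$ by mapping $V$ to further distinct new constants. We say that $\theta(x)$ has *type* $x$.

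Whenever we use copies, $G$ contains $S(\underline\top,\top,\dots,\top)$ for every simple $S$, where $\top$ is new. Thus no isolated variable is lacking.

Choose at most two demands in the trees of $V$, neither below the other, and call them *holes*. To *install* $\theta$ with these holes:

1. Put $\theta(p)$ into $D$.
2. Let $h(t)=\theta(t)$ for non-isolated roots $t$. Give each non-root node $v$ on a path from a root to a hole its own new constant $h(v)$. Map all other nodes to $\top$.
3. For each demand $S\langle v\rangle$ that is not a hole and has $h(v)\ne\top$, put $S(h(v),h(v_2),\dots,h(v_n))$ into $G$, where $v_2,\dots,v_n$ are its children.

An installed copy has the following property.

**(C1)** It is $Z$-live exactly when each hole belongs to some $\mathsf{cov}(v,\pi)$ with $(\pi,h(v))\in Z$.

If all holes are covered, truncating $h$ gives witnesses. An uncovered hole has neither a fact nor an activation, so its reference is not live. Each demand above it has a single fact and no activation, so this failure propagates to the root.

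Our instances are unions of *pieces*. Apart from $\top$, the constants of $q$ and the values of $\gamma$, the constants of a piece are *private* to it.

Pieces are linked by choice facts. Let $\theta$ be a copy, $\pi$ a source, and $b$ a private constant of another piece. The *choice fact at $\theta$ for $(\pi,b)$* is key-equal to $\theta(N_\pi)$, has $b$ at $\pi$, and has fresh constants at its other nonkey positions. Choice facts are put into $D$.

Every embedding extends $\gamma$, because each atom outside $P$ has a single fact in $D$. An embedding that uses no choice fact maps $V$ into one piece, because $P$ is connected. If that piece has only one copy, the embedding is that copy.

**Lemma 20.** *Let $\sigma\subseteq D$, and let $\mu$ be a $\sigma$-live embedding that uses a choice fact for $(\pi,b)$.*

1. *Position $\pi$ holds a variable of $V$, and the other nonkey positions of $N_\pi$ are obedient.*
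2. *Suppose that $\mu$ uses no other choice fact. Then $\pi$ is pendant. If $\pi$ is bare, then $K_\pi\langle b\rangle\subseteq\mathsf{live}(\sigma)$. Otherwise $b$ has type $u_\pi$.*
3. *Suppose in addition that $b=h(v)$ for a contact $(v,\pi)$ and an installed copy, and that $\sigma$ activates $b$ at no position other than $\pi$. Then $(v,\pi)$ is idle.*

*Proof.* (1) The first assertion holds because $b$ is private. A fresh constant at a position $\rho\ne\pi$ occurs nowhere else, and references on it can be live only through $\rho$. Hence $\rho$ is obedient.

(2) Each atom of $P\setminus\{N_\pi\}$ has its $V$-variables mapped into one piece. The variable at $\pi$ and the key variables of $N_\pi$ in $V$ are mapped into different pieces, so $\pi$ is pendant. The assertion for bare $\pi$ follows from liveness. Otherwise $u_\pi$ occurs in an atom mapped to a fact of a copy, which determines the type of $b$.

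(3) If $b$ has type $u_\pi$, then $v=u_\pi$. If $\pi$ is bare, the references in $K_\pi\langle b\rangle$ are live without being activated, so each has a fact. Every simple fact with key $h(v)$ has its relation name in $\lambda(v)$. Thus $K_\pi\subseteq\lambda(v)$. ∎

### C.2 Proof of Lemma 14

Take an acyclic directed graph with vertices $s\ne t$, in which no edge enters $s$ or leaves $t$.

**Case of an interfering contact $(v,\pi)$.** Choose a demand $g$ of $v$ in its cover. For each vertex $i\neq t$, create a piece with one copy $\theta_i$ and associated map $h_i$. Install $\theta_s$ without holes, and all other copies with the hole $g$.

Put $b_i=h_i(v)$ for $i\notin\{s,t\}$. Let $b_t$ be a new constant that forms a piece by itself. For each edge $(i,j)$, add a choice fact at $\theta_i$ for $(\pi,b_j)$.

A refutation must conflict with $\theta_s$, and can do so only through a choice fact. The choice fact for an edge $(i,j)$ with $j\ne t$ makes $\theta_j$ live, which forces a further choice. As the graph is acyclic, these choices lead to $t$.

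Conversely, let $\sigma$ consist of the choice facts along a path from $s$ to $t$. By (C1), the live copies are those on the path, and they conflict with $\sigma$. No live embedding uses a choice fact: apply Lemma 20(2) to $b_t$, and Lemma 20(3) to the other $b_j$. Thus a refutation exists exactly when $s$ reaches $t$.

**Case of an infinite forest.** Here we do not use $\top$. Add the edge $(t,s)$ to the graph. Let $\theta$ map all variables, including the isolated ones, to distinct new constants, and put $D=\theta(p)$.

Take new constants $n_{\rho,i}$ for nonkey positions $\rho$ and vertices $i$. Write $S[a,j]$ for the $S$-fact with key $a$ and with $n_{\rho,j}$ at each nonkey position $\rho$. Let $G$ contain:

- $S[\theta(x),s]$ for every demand $S\langle x\rangle$ of a root $x$;
- $S[n_{\rho,i},j]$ for every $\rho$, every $S\in\tau(\rho)$, and every edge $(i,j)$.

If $s$ reaches $t$, then $s$ lies on a cycle, and following it shows $\theta(\mathcal R)\subseteq\mathsf{live}(\emptyset)$. No subset of $D$ conflicts with $\theta$, so we have a "yes"-instance.

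Otherwise the graph is still acyclic. Call $S$ *deep* if the tree below an $S$-demand is infinite. A deep relation name has a nonkey position that references a deep relation name. By induction from the sinks of the graph, no reference in $\mathsf{id}(G)$ with a deep relation name is $\emptyset$-live.

Some root $x$ has a demand $S\langle x\rangle$ with $S$ deep. If $x$ is not isolated, then $\emptyset$ is a refutation. If $x$ is isolated, suppose that $\lambda(x)\langle a\rangle\subseteq\mathsf{live}(\emptyset)$. Then $S\langle a\rangle\in\mathsf{id}(D)$, so $a=\theta(y)$ for a term $y$ of $p$. This gives $\lambda(x)\subseteq\lambda(y)$, contrary to the normal form. Hence $x$ is lacking. Either way, we have a "no"-instance. ∎

## D Proofs for Section 8

*Proof of Lemma 15.* By Lemma 13, we may assume that (H1) fails. Fix a component satisfying one of (H2)–(H5).

We reduce from satisfiability of formulas whose clauses are nonempty and either all positive or all negative. SAT reduces to this case by replacing each $\neg x$ with a new variable $x'$ and adding the clauses $x\lor x'$ and $\neg x\lor\neg x'$.

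For every propositional variable $x$, we will build a *variable piece* with two activations $e_x=(\pi,b)$ and $e_{\neg x}=(\pi',b')$ on private constants. The sources $\pi,\pi'$ do not depend on $x$. For every clause, we build a piece with one copy without holes, and attach to it a choice fact for $e_\ell$ for each literal $\ell$ of the clause.

**Claim.** *No live embedding uses two choice facts.*

Suppose that $\mu$ maps atoms $N\ne N'$ to choice facts. These are attached to different clause copies $\theta,\theta'$, because the literals of a clause have the same sign. Let $W$ and $W'$ be the sets of variables that $\mu$ maps into $\theta(V)$ and $\theta'(V)$.

Every atom other than $N$ with a variable in $W$ has all its variables in $W\cup C$. Hence $N^+\subseteq W\cup C$, and likewise $N'^+\subseteq W'\cup C$. No atom meets both $W$ and $W'$.

A shortest connecting sequence from $W$ to $W'$ in $V$ must leave $W$ through $N$ and enter $W'$ through $N'$. Its inner variables show that $N$ and $N'$ attack each other. Every atom with a variable in $W'$ has a key variable in $W'$, so $\mathcal K(p)\not\models\mathsf{key}(N)\to\mathsf{key}(N')$. This gives (H1), a contradiction that proves the claim.

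We construct the variable pieces so that two properties hold.

- **Exclusion.** No refutation contains choice facts for both $e_x$ and $e_{\neg x}$.
- **Extension.** Given a satisfying assignment, select in each clause the choice fact of one true literal. The resulting set $\sigma$ extends to a refutation.

Every refutation contains a choice fact of each clause, because clause copies are always live. Hence the two properties prove the reduction correct.

When checking Extension, note that all clause copies conflict with $\sigma$. A live embedding without a conflict therefore either lies in a variable piece or uses exactly one choice fact, which belongs to $\sigma$.

**Case (H2).** Let $(v,\pi)$ and $(v',\pi')$ be the two contacts. Covers are closed downward. So we can choose a demand $g$ of $v$ that is only in the first cover, and a demand $g'$ of $v'$ that is only in the second. Neither is below the other.

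Install one copy with holes $g,g'$, and put $e_x=(\pi,h(v))$ and $e_{\neg x}=(\pi',h(v'))$. No fact conflicts with this copy. By (C1), the two activations together make it live, while either one alone does not. This gives Exclusion and, with Lemma 20(3), Extension.

**Case (H3).** Choose a demand $g$ of $v$ that is in $\mathsf{cov}(v,\pi)$ but outside the union in (H3). Take copies $\theta^+,\theta^-$ that differ exactly on the variables attacked by $F$. These variables lie in $V$ and include $w$. Install both copies with the hole $g$, and put $e_x=(\pi,h^+(v))$ and $e_{\neg x}=(\pi,h^-(v))$.

An atom other than $F$ that has an attacked variable also has an attacked key variable. Otherwise its key, and hence all its variables, would lie in $F^+$. So the only non-singleton block of $D$ in this piece is $\{\theta^+(F),\theta^-(F)\}$. The image of $F$ determines the values of all attacked variables along the attack sequences. Thus $\theta^+$ and $\theta^-$ are the only embeddings into the piece.

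If both activations are made, both copies are live, and no key-consistent set conflicts with both. This gives Exclusion.

For Extension, add $\theta^-(F)$ if $x$ is true, and $\theta^+(F)$ otherwise. By symmetry, suppose that $x$ is true. Then $\theta^+$ has a conflict. The copy $\theta^-$ is not live, because the activations of $\theta^-(F)$ do not cover $g$. The added fact does not contain $h^+(v)$, so Lemma 20(3) excludes embeddings that use a selected choice fact.

**Cases (H4) and (H5).** Here the variable pieces have facts only in $G$. It suffices to arrange the following:

- Both activations together make all references on the constants of the piece live.
- If just one is made, say $(\pi,b)$, then some reference in $K_\pi\langle b\rangle$ is not live.

The second condition gives Extension by Lemma 20(2). For Exclusion, suppose that both activations are made, and let $A$ be a selected choice fact for $(\pi,b)$ at a clause copy $\theta$. Since $\pi$ is bare, the nonkey variables of $N_\pi$ occur nowhere else. Changing $\theta$ on them so that $N_\pi$ maps to $A$ gives a live embedding without a conflict.

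Under (H4), choose $S\in K_\pi\cap\tau(\pi')$ and $S'\in K_{\pi'}\cap\tau(\pi)$. Take a private constant $b$, and add $T(\underline b,\top,\dots,\top)$ for every simple $T\notin\{S,S'\}$. The activations $(\pi,b)$ and $(\pi',b)$ are as required.

Under (H5), the path to the contact gives relation names $S_1,\dots,S_k,T$ and a nonkey position $\rho_j$ of each $S_j$ such that
$$S_1\in K_\pi,\qquad S_{j+1}\in\tau(\rho_j)\ \ (j<k),\qquad T\in\tau(\rho_k)\cap\tau(\pi).$$
In particular, $T\ne S_1$. Take private constants $a_i$ for $i\in\mathbb Z_{2k}$, and add these facts:

- For $1\le j\le k$ and $i\in\{j-1,k+j-1\}$, the $S_j$-fact with key $a_i$, with $a_{i+1}$ at $\rho_j$, and with $\top$ elsewhere.
- For every remaining reference $U\langle a_i\rangle$ other than $T\langle a_0\rangle$ and $T\langle a_k\rangle$, the fact $U(\underline{a_i},\top,\dots,\top)$.

Use the activations $(\pi,a_0)$ and $(\pi,a_k)$. With both, every reference on the $a_i$ has a fact or an activation, so all are live. With only $(\pi,a_0)$, the references $T\langle a_k\rangle,S_k\langle a_{k-1}\rangle,\dots,S_1\langle a_0\rangle$ successively fail to be live; the last step uses $S_1\notin\tau(\pi)$. The other case is symmetric. ∎

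## E Proofs for Section 9

### E.1 Reduction to One Component

A valuation $\gamma$ over $C$ is *viable* if $\sigma_0=\gamma(p_C)\subseteq\mathbf{db}$ and $\gamma(t)$ is $\sigma_0$-live at every root $t$ that is a constant or belongs to $C$.

Let $P$ be a component with variable set $V$. A *local refutation* for $(\gamma,P)$ is a key-consistent $\sigma\subseteq\mathbf{db}$, over the relation names of $P$, that conflicts with every embedding of $\gamma(P)$ that is $(\sigma_0\cup\sigma)$-live at all variables of $V$.

**Lemma 21.** *A refutation exists if and only if there is one with at most $|p|$ facts, or there is a local refutation for some viable $\gamma$ and some component.*

*Proof.* List $p_C$ as $F_1,\dots,F_k$ so that the key variables of each atom occur in earlier atoms. An embedding that does not conflict with $\gamma(\{F_1,\dots,F_i\})$ agrees with $\gamma$ on these atoms. Hence a local refutation together with $\sigma_0$ is a refutation.

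Conversely, suppose that no refutation has at most $|p|$ facts, and let $\sigma$ be an inclusion-maximal refutation. By (A1), every fact of a $\sigma$-live embedding is key-equal to a fact of $\sigma$.

Suppose that we have defined $\gamma$ on $F_1,\dots,F_{i-1}$ with image in $\sigma$. This image is not a refutation, so some embedding is live under it and extends $\gamma$. Thus $\sigma$ has a fact $A$ with the key that $\gamma$ prescribes for $F_i$. Adding $A$ to the image still gives no refutation, so some embedding extends $\gamma$ and maps $F_i$ to $A$. Extend $\gamma$ accordingly.

The final $\gamma(p_C)\subseteq\sigma$ is not a refutation, so $\gamma$ is viable. If no restriction of $\sigma$ to a component were a local refutation, the surviving embeddings of the components would combine with $\gamma$ into a $\sigma$-live embedding without a conflict. ∎

For the rest of Appendices E and F, assume that the normal form is not hard, and fix a viable $\gamma$ and a component $P$. We use these conventions.

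- The variables of $C$ are replaced by their values. This preserves the attacks within $P$ and their strength, because $C\subseteq F^+$ for every $F\in P$.
- The activations of $\sigma_0$ are included in every liveness computation. Stops at these activations are disregarded.
- "Refutation" means local refutation.
- An embedding of $P$ has domain $V$, and an embedding of $P_\pi$ has domain $V_\pi$. It is $Z$-live if it is $Z$-live at every variable in its domain.

Let $X(Z)$ consist of the facts $A\in\mathbf{db}$ over the relation names of $P$ with $\mathsf{out}(A)\subseteq\mathsf{live}(Z)$. Viability and (A2) give:

**(E1)** A $Z$-live embedding $\theta$ of $P$ or $P_\pi$ has its facts in $X(Z)$. Moreover, $\lambda(x)\langle\theta(x)\rangle\subseteq\mathsf{live}(Z)$ for every $x$ in its domain.

### E.2 Pendant Sources

**Lemma 22.** *For pendant $\pi$, the query $P_\pi$ has no strong cycle, and none of its atoms attacks $u_\pi$. The pendant sources can be ordered, with the bare ones first, so that:*

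1. *If $\pi'\ne\pi$ and $u_{\pi'}\in V_\pi$, then $\pi'$ precedes $\pi$, $V_{\pi'}\subseteq V_\pi\setminus\{u_\pi\}$, and $P_{\pi'}\subsetneq P_\pi$.*
2. *Every contact $(v,\pi')$ in the tree of a variable of $V_\pi$ either has its cover inside $\mathsf{cov}(u_\pi,\pi)$, or is idle with $\pi'$ preceding $\pi$.*

*Proof.* Every atom of $P_\pi$ has a key variable in $V_\pi$, whereas $N_\pi$ has none. So $N_\pi^+$ misses $V_\pi$, and $N_\pi$ attacks every variable of $V_\pi$.

The closure of a subset of $V_\pi$ under $\mathcal K(P)$ uses only atoms of $P_\pi$ and stays in $V_\pi$. Hence attacks in $P_\pi$ are attacks in $P$ of the same strength. Also, an atom of $P_\pi$ attacking $u_\pi$ would form a strong cycle with $N_\pi$. This proves the first sentence.

In the situation of item 1, $N_{\pi'}$ belongs to $P_\pi$. It attacks all of $V_{\pi'}$ but not $u_\pi$, so $u_\pi\notin V_{\pi'}$. A connecting sequence can leave $V_\pi$ only from $u_\pi$. Therefore $V_{\pi'}\subseteq V_\pi\setminus\{u_\pi\}$ and $P_{\pi'}\subseteq P_\pi\setminus\{N_{\pi'}\}$. Any order by increasing $|P_\pi|$ thus satisfies item 1.

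For item 2, consider a contact whose cover is not inside $\mathsf{cov}(u_\pi,\pi)$. It is idle, since (H3) fails for $N_\pi$. If $\pi'$ is not bare, then $v=u_{\pi'}$ and item 1 applies. If $\pi'$ is bare and $\pi$ is not, then $\pi'$ comes first. If both are bare, draw an edge $\pi\to\pi'$, and note that $K_{\pi'}\subseteq\lambda(v)$. It remains to show that these edges form no cycle.

If an edge has $v=u_\pi$, then $K_\pi$ meets $\tau(\pi')$. As (H4) fails, $K_{\pi'}$ misses $\tau(\pi)$. It also misses $\tau(\pi')$, so $K_{\pi'}\subsetneq K_\pi$. Every cycle therefore has an edge with $v\ne u_\pi$. For such an edge, $v$ lies below $K_\pi\langle u_\pi\rangle$.

Let $\mathrm{Pos}(\pi)$ be the set of positions for which nodes below $K_\pi\langle u_\pi\rangle$ are created. Both kinds of edge give $\mathrm{Pos}(\pi')\subseteq\mathrm{Pos}(\pi)$, so these sets coincide along a cycle. An edge of the cycle with $v\ne u_\pi$ then yields $\rho\in\mathrm{Pos}(\pi')$ with $\tau(\rho)\cap\tau(\pi')\ne\emptyset$. This is (H5) for $\pi'$, a contradiction. ∎

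**Lemma 23.** *An inclusion-minimal refutation $\sigma$ contains no fact of an obedient atom. If $\pi$ is pendant and $(\pi,b)\in\mathsf{act}(\sigma)$, then every $\sigma$-live embedding of $P_\pi$ with $u_\pi\mapsto b$ conflicts with $\sigma$.*

*Proof.* Let $A\in\sigma$ be a fact of the atom $N$. By minimality, some $\sigma$-live embedding $\theta$ conflicts with $A$ and with no other fact of $\sigma$. Give the variables at the obedient positions of $N$ their values in $A$. These values are live at those variables, because $A\in\sigma$.

If $N$ is obedient, we obtain a live embedding without a conflict, which is impossible. If $A$ makes the activation $(\pi,b)$ and $\mu$ violates the second assertion, replace $\theta$ by $\mu$ on $V_\pi$ as well. The same contradiction results. ∎

Let $Z$ be a set of activations at sources. An activation $(\pi,b)\in Z$ is *doomed* if $\pi$ is pendant and every key-repair of $X(Z)$ contains a $Z$-live embedding of $P_\pi$ with $u_\pi\mapsto b$. For bare $\pi$, this just means that $b$ is $Z$-live at $u_\pi$.

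An embedding $\theta$ of $P$ is *clean* if it is $Z$-live and $(\pi',\theta(u_{\pi'}))\notin Z$ for every pendant $\pi'$. For an embedding of $P_\pi$, the second condition concerns only the $\pi'\ne\pi$ with $u_{\pi'}\in V_\pi$. Both liveness and cleanness are filters.

**Lemma 24.**

1. *Let $\pi$ be the first source with a doomed activation $(\pi,b)$. Then every key-repair of $X(Z)$ contains a $\{(\pi,b)\}$-live embedding of $P_\pi$ with $u_\pi\mapsto b$.*
2. *Suppose that no activation is doomed. Then all stops in witnesses for clean embeddings of $P$ occur at interfering contacts. If every key-repair of $X(Z)$ contains a $Z$-live embedding of $P$, then every key-repair contains a clean one.*

*Proof.* We treat both items together. In item 1, let $Q=P_\pi$ and include $u_\pi=b$ in the filter. In item 2, let $Q=P$.

Suppose that every key-repair contains a filtered embedding of $Q$, where the filter implies $Z$-liveness. We add the cleanness conditions one at a time. Let $\pi'$ be the source of the next condition. It has no doomed activation.

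Apply Lemma 18 repeatedly to $P_{\pi'}$, with the current filter and the unattacked variable $u_{\pi'}$. This gives a key-repair $\mathbf r_0$ with $Y(\mathbf r_0)\subseteq Y(\mathbf r)$ for every key-repair $\mathbf r$. No $b'\in Y(\mathbf r_0)$ has $(\pi',b')\in Z$, since that activation would be doomed.

Given $\mathbf r$, replace its relations for $P_{\pi'}$ by those of $\mathbf r_0$. The result contains a filtered embedding $\theta$ of $Q$, and $\theta(u_{\pi'})\in Y(\mathbf r_0)\subseteq Y(\mathbf r)$. Changing $\theta$ on $V_{\pi'}\setminus\{u_{\pi'}\}$ therefore gives a filtered embedding in $\mathbf r$ that meets the new condition. In the end, every key-repair contains a clean embedding.

Now let $h$ be a witness for a clean embedding. A stop at $(\pi',h(v))\in Z$ determines a contact $(v,\pi')$. Suppose that this contact is idle and that $\pi'$ has no doomed activation. Cleanness excludes $v=u_{\pi'}$. So $\pi'$ is bare and $K_{\pi'}\subseteq\lambda(v)$.

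The set $\lambda(v)\langle h(v)\rangle$ is live, using (E1) if $v$ is a root. So is $\tau(\pi')\langle h(v)\rangle$. Hence $(\pi',h(v))$ is doomed, a contradiction.

This completes item 2. In item 1, Lemma 22(2) now puts all stops inside $\mathsf{cov}(u_\pi,\pi)$, and (A3) applies. ∎

### E.3 Proof of Lemma 16

By Theorem 5 and Lemma 21, it suffices to decide in polynomial time whether a local refutation exists.

We maintain a set $Z$ with the following invariant: *every activation that a minimal refutation makes at a source belongs to $Z$.* Initially, $Z$ contains all pairs of a source and a constant of $\mathbf{db}$. By Lemma 23, the invariant implies that every minimal refutation is a subset of $X(Z)$.

Each round executes the first applicable step.

**Step 1: Some activation is doomed.** Take a doomed $(\pi,b)$ with $\pi$ as early as possible, and remove it from $Z$.

Suppose that a minimal refutation $\sigma$ made this activation. Extend $\sigma$ to a key-repair of $X(Z)$. Lemma 24(1) gives a $\sigma$-live embedding of $P_\pi$ in this key-repair with $u_\pi\mapsto b$, contrary to Lemma 23. So the invariant is preserved.

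**Step 2: Some key-repair $\mathbf r$ of $X(Z)$ contains no $Z$-live embedding of $P$.** Report that a refutation exists.

By (A1), every $\mathbf r$-live embedding is $Z$-live. By (E1), it lies in $X(Z)$. It does not lie in $\mathbf r$, so it conflicts with $\mathbf r$. Thus $\mathbf r$ is a refutation.

In the remaining steps, every key-repair of $X(Z)$ contains a clean embedding, by Lemma 24(2).

**Step 3: The component has no interfering contact.** Report that no refutation exists.

Here clean embeddings have no stops, so they are $\emptyset$-live. A minimal refutation would extend to a key-repair that contains one, which is impossible.

**Step 4: The component has an interfering contact.** As (H2) fails, the covers of the interfering contacts form a chain. In particular, these contacts all lie in the tree of one variable $w$. Every clean embedding $\theta$ has three properties.

- **(a)** It is $\emptyset$-live at all variables other than $w$.
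- **(b)** At $w$, it is $\emptyset$-live or $\{e\}$-live for a single $e\in Z$.
- **(c)** If $F\in P$ attacks $w$, then $\theta(w)$ is live at $w$ under the activations of $\theta(F)$.

Property (a) follows from Lemma 24(2). For (b), consider the contacts at which a witness stops, if any. Among those of least depth, take one with the largest cover. By the chain condition, it covers all stops, so (A3) applies. Property (c) follows from (A3) and the failure of (H3).

Compute an inclusion-minimal set $B$ of constants such that every key-repair of $X(Z)$ contains a clean embedding with $w\in B$. This is done by deleting constants one at a time. The set $B$ is nonempty, and each member is the $w$-value of a clean embedding.

**Claim.** *If $\sigma$ is a minimal refutation, then no member of $B$ is $\sigma$-live at $w$.*

Let $B_1$ consist of the members that are, and put $B_2=B\setminus B_1$. Suppose that $B_1\ne\emptyset$. We use $Y$ as in Lemma 18, for the variable $w$ and the filter "clean."

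By minimality of $B$, some key-repair $\mathbf r_2$ has $Y(\mathbf r_2)\cap B_2=\emptyset$. Let $\mathbf r_1$ include $\sigma$ and agree with $\mathbf r_2$ on the other blocks. By (a), a clean embedding with $w\in B_1$ is $\sigma$-live, so it conflicts with $\sigma$. Hence $Y(\mathbf r_1)\cap B_1=\emptyset$.

Let $\mathbf r_3$ agree with $\mathbf r_1$ on the relations of the atoms attacking $w$, and with $\mathbf r_2$ elsewhere. Consider a clean embedding $\theta$ in $\mathbf r_3$ with $\theta(w)\in B_2$. It does not lie in $\mathbf r_2$, so $\theta(F)\in\sigma$ for some $F$ attacking $w$. By (c), $\theta(w)\in B_1$, which is impossible. Hence $Y(\mathbf r_3)\cap B_2=\emptyset$.

Lemma 18, applied to $\mathbf r_1$ and $\mathbf r_3$, gives a key-repair $\mathbf t$ with $Y(\mathbf t)\cap B=\emptyset$. This contradicts the choice of $B$ and proves the claim.

To finish Step 4, pick $b\in B$. If $b$ is $\emptyset$-live at $w$, report that no refutation exists. Otherwise, by (b), some single $e\in Z$ makes $b$ live at $w$; remove $e$ from $Z$. The claim justifies both actions.

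Every round ends the computation or shrinks $Z$. Every test on key-repairs is a CQA problem for $P$ or some $P_\pi$ with a filter. These queries have no strong cycles, so the tests take polynomial time by Theorem 2. ∎

## F Proofs for Section 10

*Proof of Lemma 17.* Since the forest is finite, the liveness of a demand under a bounded number of activations is first-order definable. Hence so are lacking an isolated variable, having a refutation with at most $|p|$ facts, and viability. By Theorem 5 and Lemma 21, it remains to treat local refutations. We keep the conventions of Appendix E.

For pendant $\pi$, call a constant $b$ *ready* if $S\langle b\rangle\in\mathsf{live}(\emptyset)$ for every demand $S\langle u_\pi\rangle$ with $S\in\tau(\pi)$.

Call an embedding $\theta$ *admissible* if $S\langle\theta(x)\rangle\in\mathsf{live}(\emptyset)$ for all demands $S\langle x\rangle$ of the variables in its domain, except possibly those with $x=u_\pi$ and $S\in\tau(\pi)$ for a pendant $\pi$. This is a filter.

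Obtain $\mathbf{db}'$ from the facts of $\mathbf{db}$ over the relation names of $P$ by deleting:

- every fact $A$ of an obedient atom with $\mathsf{out}(A)\not\subseteq\mathsf{live}(\emptyset)$;
- for each pendant $\pi$, every $N_\pi$-block in which no fact has a ready value at $\pi$.

Liveness is still computed in $\mathbf{db}$.

**Claim.** *A refutation exists if and only if some key-repair of $\mathbf{db}'$ contains no admissible embedding of $P$.*

**Only if.** Let $\sigma$ be a minimal refutation. Extend $\sigma\cap\mathbf{db}'$ to a key-repair $\mathbf r$ of $\mathbf{db}'$, choosing facts with ready values in the remaining $N_\pi$-blocks. An admissible embedding in $\mathbf r$ would be $\sigma$-live, and so would conflict with a fact of $\sigma\setminus\mathbf{db}'$. By Lemma 23, all such facts lie in entirely deleted blocks. Hence there is no such embedding.

**If.** Let $\mathbf r$ be a key-repair as in the claim. For pendant $\pi$, call $(\pi,b)$ *bad* if $\mathbf r$ contains an admissible embedding of $P_\pi$ with $u_\pi\mapsto b$. Let $\sigma$ consist of the facts of $\mathbf r$ that belong to disobedient atoms and make no bad activation.

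We first show:

**(F1)** If $\pi$ is bare and $(\pi,b)\in\mathsf{act}(\sigma)$, then $b$ is not $\sigma$-live at $u_\pi$.

Take a counterexample with $\pi$ as early as possible, and a witness $h$. Consider a stop outside $\mathsf{cov}(u_\pi,\pi)$. By Lemma 22(2), it occurs at an idle contact $(v,\pi')$ of an earlier, hence bare, source. Both $K_{\pi'}\langle h(v)\rangle$ and $\tau(\pi')\langle h(v)\rangle$ are then live, which gives an earlier counterexample. So there is no such stop, and $K_\pi\langle b\rangle\subseteq\mathsf{live}(\emptyset)$. This makes $(\pi,b)$ bad, contrary to the definition of $\sigma$.

Now suppose that a $\sigma$-live embedding $\theta$ of $P$ does not conflict with $\sigma$. All contacts are idle. By (E1) and the argument just given, a stop at a bare source would contradict (F1). So the witnesses for $\theta$ stop only at contacts $(u_\pi,\pi)$. It follows that $\theta$ is admissible and that, for each pendant $\pi$,
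$$(\pi,\theta(u_\pi))\in\mathsf{act}(\sigma)\quad\text{or}\quad\theta(u_\pi)\text{ is ready}.\tag{2}$$

We move $\theta$ into $\mathbf r$ while keeping it admissible.

For an obedient atom $F$, the fact $\theta(F)$ belongs to $\mathbf{db}'$. Change the nonkey variables of $F$ so that it maps to the key-equal fact of $\mathbf r$. The first deletion rule ensures admissibility.

For a disobedient atom $F$ without a pendant source, the key-equal fact of $\mathbf r$ belongs to $\sigma$, so it already equals $\theta(F)$.

Finally, process the pendant sources in the order of Lemma 22. When $\pi$ is reached, item 1 of that lemma shows that $P_\pi$ is already mapped into $\mathbf r$ and that no variable of $N_\pi$ has been changed. So $(\pi,\theta(u_\pi))$ is bad. By (2), $\theta(u_\pi)$ is ready, and the block of $\theta(N_\pi)$ survives in $\mathbf{db}'$.

Let $A$ be the fact of $\mathbf r$ in this block. If $A$ were in $\sigma$, it would equal $\theta(N_\pi)$, which makes a bad activation. Hence $A\notin\sigma$, and its own activation $(\pi,b)$ is bad. Redefine $\theta$ on $V_\pi$ by an embedding that shows this, and on the other nonkey positions of $N_\pi$ by the values in $A$.

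Those other positions are obedient. They have no foreign keys, since they would otherwise be non-pendant sources with a contact. So their variables have no demands, and admissibility is preserved.

In the end, we have an admissible embedding in $\mathbf r$, a contradiction. Thus $\sigma$ is a refutation, and the claim holds.

The instance $\mathbf{db}'$ and the filter are first-order definable with $\gamma$ as parameters. To obtain a fixed query, exchange $\gamma(x)$ with a fixed constant in every column that holds a variable $x\in C$. This preserves blocks and, as $P$ is self-join-free, embeddings.

The filtered query has no strong cycle, so its CQA problem is in L by Theorem 2. If the attack graph of $p$ is acyclic, that problem has an effectively constructible first-order rewriting. Substituting the definitions above and quantifying over $\gamma$ gives the stated bounds for $\mathsf{CERTAINTY}(q,\mathcal{FK})$. ∎
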